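\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}

\title{Consistent Order Selection with Arbitrarily Slow Penalties and No Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that penalized least squares consistently selects the number of experts in a softmax mixture of experts, with no upper bound on the order, even if the penalty per parameter diverges arbitrarily slowly. The errors are martingale differences with more than two moments. The covariates may be dependent, and have either a density of Gaussian type or, if the criterion is tapered, any density that is bounded and bounded away from zero on a cube. The main contribution is a sharp complexity bound: in any fixed dimension, normalized exponential sums with $k$ bounded exponents have Gaussian width of order $\sqrt k$, like a $k$-dimensional linear space. No separation or identifiability is assumed. The proof uses H\"ormander's $\bar\partial$ estimate to represent each sum over a connected set of $O(k)$ cells of complex exponents. The same bound shows that $m$-component Gaussian location mixtures with bounded means have local entropy linear in $m$, uniformly in the centre. They can therefore be estimated at the optimal rate $m/n$, with no logarithmic factor in $m$ or $n$.
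\end{abstract}

\noindent Key words and phrases: Model order selection; Non-identifiability; Mixture-of-experts models; Gaussian mixtures; Local entropy; Exponential sums; Martingale differences.

\section{Introduction}
In a regular regression model, fitting $k$ superfluous parameters lowers the residual sum of squares by about $k$ error variances. Two classical facts rest on this count. A penalty of $a_n$ per parameter is consistent whenever $a_n\to\infty$ and $a_n/n\to0$, and the risk of a $k$-parameter fit is of order $k/n$. Mixtures and mixtures of experts are not regular. A redundant component can be placed anywhere, and several components can merge and cancel to high order. The fit then searches over a continuum of subspaces. Such a search normally costs a logarithmic factor per parameter, as it does in subset selection. We ask whether it does so here.

For a fixed pair of orders the test statistic is tight under suitable conditions \citep{dcg1999,liushao2003}. With a known bound on the order, slowly diverging penalties are therefore consistent \citep{gassiat2002,or2011}. These results do not describe how the statistic grows with the order.

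One group of results treats all orders at once and pays a logarithm. The oracle inequalities of \citet{maugismichel2011} for Gaussian mixtures and of \citet{montuelle2014} for mixtures of experts have a logarithmic factor in the penalty, and the rates of \citet{ashtiani2020} are sharp up to logarithms. The least squares rate of \citet{nhr2024} for softmax experts is $\log n/n$ even at a fixed order. \citet{bariletto2026} allow an unbounded number of experts in a Bayesian analysis, and obtain consistency for almost every parameter under the prior.

A second group studies the local geometry of the model. \citet{gvh2013,gvh2014} bound the local entropy of location mixtures linearly in the order. This gives their $\log\log n$ penalty for strong consistency, and their deviation bound also gives weak consistency of slower penalties. Their constant depends on the true density, and their argument uses the positivity of the mixing weights, which stops the cancellation at second order. Experts take either sign, so that $m$ of them can cancel to order $m-1$. \citet{doss2023} bound the local entropy of Gaussian location mixtures uniformly in the true density. Their bound is sharp in the dimension, but the order is held fixed.

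Our starting point is \citet{mendes2026}, who studies penalized least squares with martingale difference errors through a linear representation of $f-f_0$. In his examples the penalty may diverge slowly, but only $o(a_n)$ orders may be compared. The basis of the representation depends on the unidentified parameter. This suggests asking how many essentially different representations a model of order $m$ needs.

For models built from exponential sums we show that $e^{Cm}$ well-conditioned representations, each of effective dimension $Cm$, are enough. Consequently (i) the number of softmax experts is selected consistently from all positive integers by every penalty with $a_n\to\infty$ and $a_n/n\to0$, and (ii) Gaussian location mixtures have the uniform local entropy, risk and oracle inequality of a regular model of dimension $O(m)$. To our knowledge both results are new. The proof combines two known devices. Interpolation by $\bar\partial$ estimates with singular weights goes back to \citet{bombieri1970}; see also \citet{boc1995}. Counting connected sets in place of arbitrary subsets is how a logarithm is removed in tree approximation \citep{cddd2001}. The new step is to show that an exponential sum always admits a representation over a small connected set.

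Section~\ref{main} gives the assumptions and the two main theorems. Section~\ref{example} applies them to mixtures of experts and to Gaussian mixtures. Section~\ref{discussion} describes what remains open. The proofs are in Section~\ref{s:proof} and the Appendix.

\section{Main Result}\label{main}
We observe
\[
Y_i=f_0(X_i)+U_i,\qquad i=1,\dots,n,
\]
where $X_i\in\R^d$ and $d$ is fixed. For some filtration $(\Z_i)$, $X_i$ is $\Z_{i-1}$-measurable and $U_i$ is $\Z_i$-measurable, so $X_i$ may contain lagged responses. Let $\F_1\subset\F_2\subset\cdots$ be classes of regression functions, and let $m_0$ be the first index with $f_0\in\F_{m_0}$. Given a weight function $\omega$, a penalty $a_n>0$ and positive integers $k_1<k_2<\cdots$, put
\[
Q_n(f)=\sum_{i=1}^n\omega(X_i)\{Y_i-f(X_i)\}^2,\qquad
\widehat m=\arg\min_{m\ge1}\Big\{\inf_{f\in\F_m}Q_n(f)+a_nk_m\Big\}.
\]
The minimum runs over all positive integers, and ties go to the smallest.

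\begin{assumption}[Errors]\label{asn:err}
For some $s>2$ and $0<\sigma<\infty$, $\E[U_i|\Z_{i-1}]=0$ and $\E[|U_i|^s|\Z_{i-1}]\le\sigma^s$ for all $i$.
\end{assumption}

\begin{assumption}[Design]\label{asn:design}
There are a probability measure $\mu$ and a constant $\kappa>0$ such that
\begin{equation}\label{eq:bl}
\sup_h\Big|n^{-1}\sum_{i=1}^nh(X_i)-\int h\,d\mu\Big|=O_P(n^{-\kappa}),
\end{equation}
the supremum being over $1$-Lipschitz functions bounded by one. In addition, one of the following holds.
\begin{itemize}
\item[(G)] $\omega\equiv1$, and $\mu$ has a density between two positive multiples of $w:=e^{-W}$, where $W$ is $C^2$ and $\alpha I\le\nabla^2W\le\alpha^{-1}I$ for some $\alpha>0$. For some $K$, $\Pr(\max_{i\le n}|X_i|^2\le K\log n)\to1$.
\item[(T)] $\omega(x)=w(x):=\prod_{j=1}^d(1-x_j^2)_+^{2d+3}$, and the restriction of $\mu$ to $[-1,1]^d$ has a density bounded away from zero and infinity.
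\end{itemize}
\end{assumption}

Case (G) is ordinary least squares with covariates of Gaussian type. Its last condition is automatic if each $X_i$ has law $\mu$. Case (T) tapers the criterion to a cube, which can be placed anywhere by an affine change of variables. Condition \eqref{eq:bl} holds for stationary covariates that have a finite moment and are strongly mixing at any polynomial rate. To see this, cut $[-n^c,n^c]^d$ into cubes of side $n^{-c}$, with $c$ small, and bound the variance of each cell frequency. We write
\[
\|h\|^2=\int h^2\omega\,d\mu,\qquad \|h\|_n^2=n^{-1}\sum_{i=1}^n\omega(X_i)h(X_i)^2,\qquad \|h\|_w^2=\int|h|^2w\,dx.
\]
The norms $\|\cdot\|$ and $\|\cdot\|_w$ are equivalent.

\begin{definition}\label{def:classes}
Fix $B\ge1$ and write $e_z(x)=\exp(\sum_jz_jx_j)$ for $z\in\CC^d$.
\begin{enumerate}
\item $\mathcal{E}_k(B)$ is the set of sums $P(x)=\sum_{j=1}^k(c_j+b_j'x)e_{\beta_j}(x)$ with $\beta_j\in\CC^d$, $|\beta_j|\le B$, and arbitrary complex coefficients.
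\item $\mathcal{D}(B)$ is the set of functions $D=\int e_\beta\,\pi(d\beta)$, where $\pi$ is a probability measure on $\{\beta\in\R^d:|\beta|\le B\}$.
\item $\mathcal{C}_k(B)=\{P/D:P\in\mathcal{E}_k(B),\ D\in\mathcal{D}(B)\}$.
\end{enumerate}
\end{definition}

Let $\BB$ be Gaussian white noise on $L^2(\R^d)$, extended linearly to complex functions. The expected supremum of $\BB$ over a class is understood as the supremum of the expected maxima over its finite subsets.

\begin{theorem}[Gaussian width]\label{thm:width}
Let $w$ be as in (G) or (T). There is a constant $C$, depending only on $d$, $B$ and, in case (G), $\alpha$, such that for every $k\ge1$
\[
\E\sup\big\{|\BB(g\sqrt w)|:\ g\in\mathcal{C}_k(B),\ \|g\|_w\le1\big\}\le C\sqrt k.
\]
\end{theorem}

The order $\sqrt k$ is already attained when the exponents and the denominator are fixed. Optimizing over them thus costs only a constant factor. Since the exponents may collide and the coefficients are unrestricted, the closure of the class contains, for example, every polynomial of degree less than $k$ in any one linear combination of the covariates.

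\begin{assumption}[Exponential Representation]\label{asn:rep}
There are $B\ge1$ and integers $p_m\ge m$ such that every $f\in\F_m$ satisfies $f-f_0=P/D$, where $P\in\mathcal{E}_{p_m}(B)$, $D\in\mathcal{D}(B)$, and $|P(z)|\le Be^{B|z|}$ on $\CC^d$. If $m_0>1$, then $\inf_{f\in\F_{m_0-1}}\|f-f_0\|>0$.
\end{assumption}

No parameter needs to be identified, even in the true model.

\begin{theorem}\label{thm:modsel}
Under Assumptions~\ref{asn:err}--\ref{asn:rep} there are a constant $C_0$, depending only on $d$, $B$ and $\mu$, and events $\mathbb{F}_n$ with $\Pr(\mathbb{F}_n)\to1$, with the following property. For every $n$ and $t>0$, the inequality
\begin{equation}\label{eq:main}
Q_n(f)-Q_n(f_0)\ge\frac n8\|f-f_0\|^2-C_0\sigma^2(p_m+t)\quad\text{for all $m\ge1$ and $f\in\F_m$}
\end{equation}
holds on $\mathbb{F}_n$ outside an event of probability at most $e^{-t}$.
\end{theorem}

\begin{corollary}[Arbitrarily slow penalties]\label{cor:slow}
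Suppose in addition that $p_m=O(k_m)$, so that $L:=\sup_{m>m_0}p_m/(k_m-k_{m_0})$ is finite. If $a_n\ge2C_0L\sigma^2$, then
\begin{equation}\label{eq:over}
\Pr(\{\widehat m\ge m_0+j\}\cap\mathbb{F}_n)\le\exp\{-ja_n/(2C_0\sigma^2)\},\qquad j\ge1.
\end{equation}
If $a_n\to\infty$ and $a_n/n\to0$, then $\Pr(\widehat m=m_0)\to1$.
\end{corollary}

There is therefore no trade-off between the size of the penalty and the number of candidate models. By \eqref{eq:over}, even a large constant penalty keeps $\widehat m$ bounded in probability.

\section{Example}\label{example}
We first verify Assumption~\ref{asn:rep} for mixtures of experts. We then apply Theorem~\ref{thm:width} to density estimation, where the uniformity of its constant is the main point.

\subsection{Mixtures of experts and smooth transitions}\label{ss:moe}
Let the experts be $g(x;\vartheta)=\vartheta_0+\vartheta_1'x$ (identity link) or $g(x;\vartheta)=\exp(\vartheta_0+\vartheta_1'x)$ (log link). For a compact set $\Theta\subset\R^d\times\R^{d+1}$, the softmax-gated model of \citet{jacobs1991} is
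\begin{equation}\label{eq:moe}
\F_m=\left\{\frac{\sum_{j=1}^m\pi_je^{\gamma_j'x}g(x;\vartheta_j)}{\sum_{j=1}^m\pi_je^{\gamma_j'x}}:\ (\gamma_j,\vartheta_j)\in\Theta,\ \pi_j\ge0,\ \sum_{j=1}^m\pi_j=1\right\}.
\end{equation}
The gate intercepts $\log\pi_j$ are unrestricted. If the experts are linear and the gates depend on one coordinate, this is a smooth transition regression with multinomial logistic weights. For $m=2$ it is the logistic model of \citet{lst1988}.

\begin{proposition}[Order selection for mixtures of experts]\label{pro:moe}
Let $\F_m$ be given by \eqref{eq:moe}, and let Assumptions~\ref{asn:err} and \ref{asn:design} hold. Then \eqref{eq:main} holds with $p_m=2m_0m$, and $\Pr(\widehat m=m_0)\to1$ whenever $a_n\to\infty$ and $a_n/n\to0$. Moreover, the minimizers $\widehat f_m$ of $Q_n$ over $\F_m$ satisfy
\[
\sup_{m\ge m_0}\frac nm\|\widehat f_m-f_0\|^2=O_P(1).
\]
\end{proposition}
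\begin{proof}
Write $f=N/D$ and $f_0=N_0/D_0$ as in \eqref{eq:moe}. Then
\[
f-f_0=\frac{ND_0-N_0D}{DD_0}.
\]
For a constant $B$ depending only on $\Theta$, the numerator belongs to $\mathcal{E}_{2m_0m}(B)$ and the denominator to $\mathcal{D}(B)$. The numerator is bounded by $Be^{B|z|}$ because the weights sum to one. The class $\F_{m_0-1}$ is compact for $\|\cdot\|$ and consists of real analytic functions different from $f_0$, so it lies at a positive distance from $f_0$. Hence Assumption~\ref{asn:rep} holds. Since $k_m\ge m$, Corollary~\ref{cor:slow} applies. The last claim follows from \eqref{eq:main} and $Q_n(\widehat f_m)\le Q_n(f_0)$.
\end{proof}

The tapered version covers autoregressions with $X_i=(Y_{i-1},\dots,Y_{i-d})'$. Suppose that the process is stationary and geometrically ergodic with a finite moment, and that the errors are i.i.d.\ with a bounded, positive, continuous density. Then $X_i$ has a positive continuous density, and Assumption~\ref{asn:design}(T) holds.

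\begin{remark}
Neither the linear growth in $m$ nor the condition $a_n\to\infty$ can be improved. Take linear experts, $\Theta$ a cube centred at zero, $f_0=0$, and independent Gaussian covariates and errors, the latter with unit variance. With distinct gates held fixed, $\F_m$ contains a neighbourhood of zero in a linear space of dimension $(d+1)m$ that includes $\F_1$. The improvement of $\F_m$ over $\F_1$ is thus asymptotically at least $\chi^2_{(d+1)(m-1)}$, and every bounded penalty is inconsistent.
\end{remark}

\subsection{Gaussian location mixtures}\label{ss:gm}
Let $\phi$ be the standard normal density on $\R^d$, and put
\[
\M_m=\Big\{\sum_{j=1}^m\pi_j\phi(\cdot-\theta_j):\ |\theta_j|\le B,\ \pi_j\ge0,\ \sum_{j=1}^m\pi_j=1\Big\}.
\]
Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Here $X_1,\dots,X_n$ are i.i.d.\ with density $p$.

\begin{proposition}[Gaussian mixtures without logarithms]\label{pro:gm}
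The following hold with a constant $C$ depending only on $d$ and $B$.
\begin{enumerate}
\item For all $m$, all $p\in\M_m$ and all $0<\varepsilon\le\delta$, the set $\{q\in\M_m:H(p,q)\le\delta\}$ can be covered by $(2\delta/\varepsilon)^{Cm}$ Hellinger balls of radius $\varepsilon$.
\item For every $n$ there is an estimator $\tilde p$ such that, for every density $p$,
\[
\E H^2(\tilde p,p)\le C\inf_{m\ge1}\Big\{\inf_{q\in\M_m}H^2(q,p)+\frac mn\Big\}.
\]
\item The maximum likelihood estimator $\widehat p_m$ over $\M_m$ satisfies, for every $t>0$,
\[
\limsup_{n\to\infty}\ \sup_{m\ge1}\ \sup_{p\in\M_m}\Pr\Big(\int\frac{(\widehat p_m-p)^2}{p}>C\,\frac{m+t}{n}\Big)\le e^{-t}.
\]
\end{enumerate}
\end{proposition}

The proof is at the end of Section~\ref{s:proof}. The class $\M_m$ contains a regular submodel of dimension $md$. By the local asymptotic minimax theorem, its minimax risk for $H^2$ is at least $cm/n$ once $n$ is large in terms of $m$, with an absolute constant $c>0$. The rate $m/n$ is therefore optimal in this sense.

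\section{Discussion}\label{discussion}
For the models of Section~\ref{example}, loss of identifiability changes the cost of a parameter by a bounded factor only. Our consistency statements are in probability. Almost sure consistency needs a penalty of order at least $\log\log n$ even in regular models. We have not tracked the dependence of the constants on $d$ and $B$. The results therefore do not decide whether AIC, with its particular constant, keeps $\widehat m$ bounded. They also do not replace the bounds of \citet{doss2023} when the dimension is large.

Three questions remain open. The first concerns untapered least squares when the design is uniform on a cube. The dual of that norm is of Hardy type, and H\"ormander's estimate does not apply to it directly. The second concerns sums of logistic functions, whose common denominator has $2^m$ terms. Multilayer perceptrons, logit-link experts, and the additive transition and gating schemes of \citet{mendes2026} are for this reason not covered by Corollary~\ref{cor:slow}. The third is whether the factor $m_0$ in Proposition~\ref{pro:moe} can be removed, as it can for Gaussian mixtures.

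\section{Proof of the main result}\label{s:proof}
We first record the results that we quote. Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $k$, $m$ or $n$. The symbol $\asymp$ denotes two-sided bounds with such constants. We write $z=\xi+i\eta\in\CC^d$, and $dz$ is Lebesgue measure on $\CC^d$.

\begin{theorem}[{\citealp{hormander1965,demailly1982}}]\label{thm:hormander}
Let $\Lambda$ be a smooth real function on $\CC^d$ whose complex Hessian $(\partial^2\Lambda/\partial z_j\partial\bar z_l)$ is diagonal, with positive entries $\Lambda_j$. Let $\Phi-\Lambda$ be plurisubharmonic. If $v=\sum_jv_j\,d\bar z_j$ is smooth, compactly supported and $\bar\partial$-closed, then $\bar\partial u=v$ has a solution with
\[
\int|u|^2e^{-\Phi}dz\le\int\sum_j\Lambda_j^{-1}|v_j|^2e^{-\Phi}dz,
\]
provided that the right side is finite.
\end{theorem}

\begin{theorem}[{\citealp[Theorems 2.2.27 and 2.4.1]{talagrand2014}}]\label{thm:talagrand}
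Let $T\ni0$ be a finite subset of the unit ball of a real Hilbert space, and let $\Gamma(T)$ be the expected maximum over $T$ of the isonormal Gaussian process. Suppose that $Z_0=0$ and
\[
\Pr(|Z_u-Z_{u'}|>y\|u-u'\|)\le2e^{-y^2/12}\qquad(u,u'\in T,\ y>0).
\]
Then $\Pr(\max_T|Z_u|>C\{\Gamma(T)+y\})\le2e^{-y^2}$ for all $y>0$, where $C$ is universal.
\end{theorem}

We also use the inequality of \citet{freedman1975}. A martingale $M_n$ that starts at zero, has increments bounded by $b$, and has predictable variation $V_n$ satisfies
\[
\Pr(|M_n|>y,\ V_n\le v)\le2\exp\{-y^2/(2v+2by)\}.
\]

We now put a geometry on the space of exponents. It is built from a scale function $r$ and an auxiliary probability density $\nu$ on $\R^d$.
\begin{itemize}
\item In case (G), let $r\equiv1$ and $\nu=N(0,\tau^2I)$, where $\tau^2=1/\{(d+1)A\}$ and $A=\alpha^{-1}+2B^2$.
\item In case (T), let $r(t)=1+|t|$ and $\nu(x)\propto\prod_j(\tau^2-x_j^2)_+$, where $\tau=1/(d+1)$.
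\end{itemize}
Put $J(\xi)=\prod_jr(\xi_j)^{-2}$ and $\Lambda(z)=\log\int|e_z|^2\nu\,dx$, which depends on $\xi$ only. Direct integration gives
\begin{equation}\label{eq:Lambda}
\Lambda=2\tau^2|\xi|^2\ \text{ in case (G)},\qquad
e^{\Lambda}\asymp J(\xi)\exp\Big(2\tau\sum_j|\xi_j|\Big)\ \text{ in case (T)}.
\end{equation}
The complex Hessian of $\Lambda$ is the covariance matrix of the tilted density $|e_z|^2e^{-\Lambda}\nu$, so it is diagonal. In both cases
\begin{equation}\label{eq:facts}
\Lambda_j\asymp r(\xi_j)^{-2},\qquad \nu(x)\int e^{2\xi'x-\Lambda(\xi)}J(\xi)\,d\xi\le C\quad\text{on }\{\nu>0\}.
\end{equation}
In case (G) both are Gaussian computations. In case (T), the first holds because the tilted law of $2|\xi_j|(\tau-x_j\operatorname{sign}\xi_j)$ converges, with its moments, to a Gamma law as $|\xi_j|\to\infty$. The second follows from $\int_\R e^{2tx-2\tau|t|}dt=\tau/(\tau^2-x^2)$ for $|x|<\tau$.

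Let $\varrho$ be the distance on $\CC^d$ with length element $(\sum_j|dz_j|^2/r(\xi_j)^2)^{1/2}$. Put $\vol(S)=\int_SJ\,dz$ and $S^+=\{z:\varrho(z,S)<1\}$.

The proofs rest on three preliminary results, proved in the Appendix. The first attaches to any $k$ exponents a set of volume $O(k)$, taken from a list of only $e^{O(k)}$ sets, together with a weight that is singular at the exponents.

\begin{proposition}\label{pro:animal}
For each $k\ge1$ there is a family $\mathcal{S}_k$ of at most $e^{Ck}$ bounded open subsets of $\CC^d$, each with $\vol(S)\le Ck$, that has the following property. For any $\beta_1,\dots,\beta_k\in\CC^d$ with $|\beta_j|\le B+1$, there are $S\in\mathcal{S}_k$, a set $S_0$ with $\{\beta_1,\dots,\beta_k\}\subset S_0$ and $S_0^+\subset S$, and a plurisubharmonic function $\psi$ such that
\begin{enumerate}
\item $\psi\le\Lambda$ on $\CC^d$, and $\psi\ge\Lambda-1$ outside $S_0$;
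\item $\psi(z)\le2\log|z-\beta_j|+O(1)$ as $z\to\beta_j$, for each $j$.
\end{enumerate}
\end{proposition}

The second is the linear representation. Its coefficients are controlled by the norm of the function, however large the original coefficients are.

\begin{proposition}\label{pro:rep}
Let $\beta_1,\dots,\beta_k$ and $S$ be as in Proposition~\ref{pro:animal}. Let $\varphi:\R^d\to\R$ be such that $\varphi-(d+1)\Lambda$ is convex, and define $w_\varphi\ge0$ by
\[
1/w_\varphi(x)=(2\pi)^d\int e^{2\xi'x-\varphi(\xi)}d\xi.
\]
Then every $P=\sum_{j=1}^kc_je_{\beta_j}$ with $\|P\|_{w_\varphi}<\infty$ can be written as
\[
P(x)=\int_S\zeta(z)\,e_z(x)\,e^{-\varphi(\xi)/2}dz,\qquad \int_S|\zeta|^2dz\le C\|P\|_{w_\varphi}^2,
\]
where $C$ does not depend on $\varphi$.
\end{proposition}

The third passes from the population to the sample. Let $\mathcal{H}(B)$ be the set of real functions $N/D$ with $D\in\mathcal{D}(B)$ and $N$ entire, $|N(z)|\le Be^{B|z|}$. A linear combination of two members of $\mathcal{H}(B)$ with coefficients in $[-1,1]$ lies in $\mathcal{H}(2B)$. In case (G) let $\X=\R^d$ and $\X_n=\{|x|^2\le K\log n\}$. In case (T) let $\X=\X_n=[-1,1]^d$.

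\begin{proposition}\label{pro:design}
Let Assumption~\ref{asn:design} hold, and fix $B\ge1$ and $0<\varepsilon<1$.
\begin{enumerate}
\item For $h\in\mathcal{H}(B)$ and $x\in\X$, $|h(x)|+|\nabla h(x)|\le C_\varepsilon\|h\|^{1-\varepsilon}e^{\varepsilon|x|^2}$.
\item For $\delta\le1/2$, the $\delta$-entropy of $\mathcal{H}(B)$ for $\|\cdot\|$ is at most $C\log^{d+1}(1/\delta)$.
\item For large $n$, $\sup_{\X_n}|h|\le n^\varepsilon\max(\|h\|,n^{-3})$ for all $h\in\mathcal{H}(B)$.
\item With probability tending to one, $\|h\|/2\le\|h\|_n\le2\|h\|$ for all $h\in\mathcal{H}(B)$ with $\|h\|\ge n^{-3}$.
\end{enumerate}
In case (G), the density $p$ of $\mu$ enters only through bounds of the form $ce^{-C|x|^2}\le p(x)\le Ce^{-c|x|^2}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We have $(b'x)e_\beta=\lim_{t\to0}(e_{\beta+tb}-e_\beta)/t$, and after division by $D$ the limit holds in $\|\cdot\|_w$. At the price of doubling $k$, it is therefore enough to treat $g=P/D$ with $P=\sum_{j=1}^kc_je_{\beta_j}$ and $|\beta_j|\le B+1$.

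\emph{Choice of $\varphi$.} For each $D\in\mathcal{D}(B)$ we find $\varphi_D$ that is admissible in Proposition~\ref{pro:rep} and satisfies
\begin{equation}\label{eq:wD}
w_{\varphi_D}\asymp w/D^2,\quad\text{uniformly in }D.
\end{equation}
In case (G) put $W_D=W+2\log D$. The Hessian of $\log D$ is the covariance matrix of a law on the ball of radius $B$, so $\alpha I\le\nabla^2W_D\le AI$. Let $\varphi_D(\xi)=W_D^*(2\xi)$, where the star denotes the convex conjugate. The Hessian of $\varphi_D$ lies between $(4/A)I$ and $(4/\alpha)I$, while that of $(d+1)\Lambda$ is $(4/A)I$. Thus $\varphi_D$ is admissible. The concave function $\xi\mapsto2\xi'x-\varphi_D(\xi)$ has maximum $W_D(x)$, and the two Hessian bounds give \eqref{eq:wD}.

In case (T) let $\varphi_D=(d+1)\Lambda$. By \eqref{eq:Lambda},
\[
e^{-\varphi_D}\asymp\prod_je^{-2|\xi_j|}r(\xi_j)^{2d+2}.
\]
Hence $w_{\varphi_D}\asymp\prod_j(1-|x_j|)_+^{2d+3}$. This is \eqref{eq:wD}, because $D\asymp1$ on the cube.

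Proposition~\ref{pro:rep} now gives, when $\|g\|_w\le1$,
\begin{equation}\label{eq:atoms}
g\sqrt w=\int_S\zeta(z)\,a_{z,D}\,dz,\qquad a_{z,D}=e_z\,e^{-\varphi_D(\xi)/2}\sqrt w/D,\qquad\int_S|\zeta|^2dz\le C.
\end{equation}
The set $S\in\mathcal{S}_k$ depends on the exponents of $P$ but not on $D$.

\emph{Removing the denominator.} We claim that
\begin{equation}\label{eq:factor}
a_{z,D}(x)=\lambda\,A_z(x)\,\frac{e^{-\alpha|x-x_\xi|^2/8}}{\widetilde D(x-x_\xi)},\qquad\int|A_z|^2dx\le CJ(\xi),
\end{equation}
where $0<\lambda\le1$ and $\widetilde D\in\mathcal{D}(B)$ may depend on $(\xi,D)$, while $A_z$ and $x_\xi$ do not depend on $D$. In both cases we take $A_z(x)=a_{z,1}(x)e^{\alpha|x-x_\xi|^2/8}$.

In case (G) let $x_\xi$ maximize $2\xi'x-W(x)$. Then $|a_{z,1}(x)|^2\le e^{-\alpha|x-x_\xi|^2/2}$, which gives the bound on $A_z$. The function $\widetilde D(y)=D(x_\xi+y)/D(x_\xi)$ belongs to $\mathcal{D}(B)$. The remaining factor is $\lambda=e^{(\varphi_1(\xi)-\varphi_D(\xi))/2}/D(x_\xi)$. It is at most one, since
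\[
\varphi_D(\xi)\ge2\xi'x_\xi-W_D(x_\xi)=\varphi_1(\xi)-2\log D(x_\xi).
\]
In case (T) take $\alpha=\lambda=1$, $x_\xi=0$ and $\widetilde D=D$. The bound on $A_z$ follows from $\int|e_z|^2w\,dx\asymp\prod_je^{2|\xi_j|}r(\xi_j)^{-2d-4}$. This proves \eqref{eq:factor}.

For every multi-index $\gamma$ we have $|\partial^\gamma\widetilde D|\le B^{|\gamma|}\widetilde D$, and also $1/\widetilde D(y)\le e^{B|y|}$. The functions $e^{-\alpha|y|^2/8}/\widetilde D(y)$ therefore form a bounded subset of the Schwartz space. Their coefficients in the basis of Hermite functions $h_\gamma$ are at most $C(1+|\gamma|)^{-d-1}$ in absolute value. Define
\[
M_z=\sum_\gamma(1+|\gamma|)^{-d-1}\big|\BB\big(A_z\,h_\gamma(\cdot-x_\xi)\big)\big|.
\]
The $h_\gamma$ are uniformly bounded, so Minkowski's inequality gives $\E M_z^2\le CJ(\xi)$. By \eqref{eq:atoms}, \eqref{eq:factor}, the stochastic Fubini theorem and the Cauchy--Schwarz inequality, each $g$ assigned to $S$ satisfies, almost surely,
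\[
|\BB(g\sqrt w)|\le C\Big(\int_SM_z^2\,dz\Big)^{1/2}.
\]

\emph{Union over $S$.} Fix a finite collection of functions $g$, and let $\Xi_S$ be the maximum of $|\BB(g\sqrt w)|$ over those assigned to $S$. We have shown that $\E\,\Xi_S\le C\vol(S)^{1/2}\le C\sqrt k$. By Gaussian concentration, $\Xi_S-\E\,\Xi_S$ is sub-Gaussian with variance factor one. Hence
\[
\E\max_S\Xi_S\le C\sqrt k+(2\log|\mathcal{S}_k|)^{1/2}\le C\sqrt k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modsel}]
We may suppose that $n$ is large, taking $\mathbb{F}_n$ empty otherwise. Put
\[
Z(h)=\frac1{\sigma\sqrt n}\sum_{i=1}^nU_i\,\omega(X_i)h(X_i),\qquad
\mathcal{T}_m=\Big\{\frac{g}{\|g\|}:\ g\in\F_m-f_0,\ \|g\|\ge n^{-2}\Big\},
\]
and $\mathcal{T}=\{0\}\cup\bigcup_m\mathcal{T}_m$. Let $\mathcal{N}\ni0$ be a maximal $n^{-1}$-separated subset of $\mathcal{T}$. Normalization is $2n^2$-Lipschitz on $\{\|g\|\ge n^{-2}\}$, so Proposition~\ref{pro:design}(2) gives $\log|\mathcal{N}|\le C\log^{d+1}n$. Let $\mathcal{N}_m$ consist of $0$ and the points of $\mathcal{N}$ at distance less than $n^{-1}$ from $\mathcal{T}_m$. By the Sudakov--Fernique inequality, equivalent norms give comparable widths. Theorem~\ref{thm:width} thus yields
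\begin{equation}\label{eq:netwidth}
\Gamma(\mathcal{N}_m)\le C\sqrt{p_m}+n^{-1}(2\log|\mathcal{N}|)^{1/2}\le C\sqrt{p_m}.
\end{equation}

Choose $\theta\in(1/s,1/2)$ and $\varepsilon>0$ with $b:=1/2-\theta-\varepsilon>0$. For $u,u'\in\mathcal{T}$ we have $n^{-2}(u-u')\in\mathcal{H}(2B)$. By Proposition~\ref{pro:design}(3),
\begin{equation}\label{eq:sup}
\sup_{\X_n}|u-u'|\le n^\varepsilon\max(\|u-u'\|,n^{-1}).
\end{equation}
Let $\mathbb{F}_n'$ be the event that the inequalities of Proposition~\ref{pro:design}(4) hold for $\mathcal{H}(2B)$, that $\max_i|U_i|\le\sigma n^\theta$, and that $X_i\in\X_n$ whenever $\omega(X_i)>0$. Its probability tends to one, because $s\theta>1$.

Let $\widetilde U_i$ be $\sigma^{-1}U_i1\{|U_i|\le\sigma n^\theta\}$ minus its conditional mean given $\Z_{i-1}$. That mean is at most $n^{-\theta(s-1)}$ in absolute value, and $\theta(s-1)>1/2$. Put
\[
\widetilde Z(h)=n^{-1/2}\sum_{i=1}^n\widetilde U_i\,\omega(X_i)h(X_i)1\{X_i\in\X_n\}.
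\]
On $\mathbb{F}_n'$ we have $|Z(u)-\widetilde Z(u)|\le2n^{1/2-\theta(s-1)}\le1$ for $u\in\mathcal{T}$. By \eqref{eq:sup}, we also have $|Z(u-u')|\le n^{-b}$ when $\|u-u'\|\le n^{-1}$. Hence
\begin{equation}\label{eq:Tm}
T_m:=\sup_{u\in\mathcal{T}_m}|Z(u)|\le2+\max_{u\in\mathcal{N}_m}|\widetilde Z(u)|\quad\text{on }\mathbb{F}_n'.
\end{equation}

Take distinct $u,u'\in\mathcal{N}$. The martingale $\widetilde Z(u-u')$ has increments bounded by $2n^{-b}\|u-u'\|$. On $\mathbb{F}_n'$ its predictable variation is at most $\|u-u'\|_n^2\le4\|u-u'\|^2$. Freedman's inequality gives
\begin{equation}\label{eq:incr}
\Pr\big(\{|\widetilde Z(u-u')|>y\|u-u'\|\}\cap\mathbb{F}_n'\big)\le2e^{-y^2/12},\qquad0<y\le n^b.
\end{equation}
Let $\mathbb{F}_n$ be the part of $\mathbb{F}_n'$ on which $|\widetilde Z(u-u')|\le n^b\|u-u'\|$ for all $u,u'\in\mathcal{N}$. Then
\[
\Pr(\mathbb{F}_n'\setminus\mathbb{F}_n)\le2|\mathcal{N}|^2\exp(-n^{2b}/12)\to0.
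\]
The process $\widetilde Z(u)1_{\mathbb{F}_n}$ satisfies the hypothesis of Theorem~\ref{thm:talagrand} for all $y>0$. Apply that theorem to $\mathcal{N}_m$ with $y^2=t+m+1$, and sum the probabilities over $m$. By \eqref{eq:netwidth}, \eqref{eq:Tm} and $p_m\ge m$, we obtain
\[
T_m^2\le C(p_m+t)\quad\text{for all }m,
\]
on $\mathbb{F}_n$ outside an event of probability at most $e^{-t}$.

Finally, let $f\in\F_m$ and $g=f-f_0$. If $\|g\|\ge n^{-2}$, then on $\mathbb{F}_n$
\begin{align*}
Q_n(f)-Q_n(f_0)&=n\|g\|_n^2-2\sigma\sqrt n\,Z(g)\\
&\ge\frac n4\|g\|^2-2\sigma\sqrt n\,\|g\|T_m\ \ge\ \frac n8\|g\|^2-8\sigma^2T_m^2.
\end{align*}
If $\|g\|<n^{-2}$, then $n\|g\|^2\le n^{-3}$, and $\sqrt n|Z(g)|\le n^{\theta+\varepsilon-1}$ by Proposition~\ref{pro:design}(3). Both tend to zero. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
If $\widehat m=m\ge m_0+j$, then some $f\in\F_m$ satisfies
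\[
Q_n(f)-Q_n(f_0)<-a_n(k_m-k_{m_0})\le-C_0\sigma^2p_m-ja_n/2.
\]
Thus \eqref{eq:main} fails for $t=ja_n/(2C_0\sigma^2)$, which proves \eqref{eq:over}. Next take $t=\sqrt n$ in \eqref{eq:main}. With probability tending to one, $Q_n(f)-Q_n(f_0)\ge cn$ on all of $\F_{m_0-1}$. Since $a_nk_{m_0}=o(n)$, this excludes $\widehat m<m_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gm}]
Fix $p\in\M_m$, let $\|\cdot\|$ be the norm of $L^2(p)$, and put $g_q=q/p-1$ for $q\in\M_m$. We can write $p=c_p\phi D_p$ with $D_p\in\mathcal{D}(B)$ and $e^{-B^2/2}\le c_p\le1$. Then $g_q=P/D_p$ with $P\in\mathcal{E}_{2m}(B)$, and $g_q\in\mathcal{H}(B')$ for some $B'$ depending only on $B$. Moreover, $g_q\sqrt p$ is a fixed multiple of $Pe^{-W/2}$, where
\[
W=|x|^2/2+\log D_p,\qquad I\le\nabla^2W\le(1+B^2)I.
\]
Theorem~\ref{thm:width}, with denominator one, gives
\begin{equation}\label{eq:gmwidth}
\E\sup_{q\in\M_m,\,q\ne p}|\BB(g_q\sqrt p)|/\|g_q\|\le C\sqrt m,
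\end{equation}
uniformly in $p$. Condition \eqref{eq:bl} and the Gaussian bounds on $p$ hold uniformly over $\bigcup_m\M_m$. Choose $K$ so that $n\Pr(X_1\notin\X_n)\to0$ uniformly. Then Proposition~\ref{pro:design} also holds uniformly in $m$ and $p$.

(1) The norms $\|g_q\|$ are bounded, so Proposition~\ref{pro:design}(1) with a small $\varepsilon$ gives $\int|g_q|^3p\le C\|g_q\|^2$. By the Cauchy--Schwarz inequality,
\[
H^2(p,q)\ge\int\frac{g_q^2\,p}{4+2|g_q|}\ge\frac{\|g_q\|^4}{4\|g_q\|^2+2\int|g_q|^3p}\ge c\|g_q\|^2.
\]
Comparisons of this kind are due to \citet{jpw2023}. Now take $q,q'\in\M_m$ and put $\Delta=\|g_q-g_{q'}\|$. The quantity $(\sqrt{1+g_q}-\sqrt{1+g_{q'}})^2$ is at most $2(g_q-g_{q'})^2$ where $g_q\ge-1/2$, and at most $|g_q-g_{q'}|$ everywhere. The set $\{g_q<-1/2\}$ has $p$-measure at most $4\|g_q\|^2$. Hence
\[
H^2(q,q')\le2\Delta^2+2\Delta\|g_q\|.
\]
A $\delta/2$-separated subset of $\{q\in\M_m:H(p,q)\le\delta\}$ is therefore mapped by $q\mapsto g_q$ to a $c\delta$-separated subset of the ball of radius $C\delta$. By \eqref{eq:gmwidth} and Sudakov's inequality, it has at most $e^{Cm}$ points. So every ball of $\M_m$ is covered by $e^{Cm}$ balls of $\M_m$ of half the radius. Iteration proves (1).

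(2) By (1), a maximal $\varepsilon$-separated subset of $\M_m$ has at most $\exp(Cmx^2)$ points in any Hellinger ball of radius $x\varepsilon$, for all $x\ge2$. In the terminology of \citet{birge2006}, $\M_m$ has metric dimension at most $Cm$. For countably many models with metric dimensions $D_m$ and weights $\Delta_m$ satisfying $\sum_me^{-\Delta_m}\le1$, that paper constructs an estimator whose squared Hellinger risk is at most a universal multiple of
\[
\inf_m\Big\{\inf_{q\in\M_m}H^2(q,p)+\max(D_m,\Delta_m)/n\Big\}.
\]
Take $\Delta_m=m$.

(3) Repeat the proof of Theorem~\ref{thm:modsel} for the single class $\{g_q:q\in\M_m\}$, with $\varepsilon=b=1/4$ and
\[
Z(h)=n^{-1/2}\sum_{i=1}^nh(X_i),\qquad
\widetilde Z(h)=n^{-1/2}\sum_{i=1}^n\Big\{h(X_i)1\{X_i\in\X_n\}-\int_{\X_n}hp\Big\}.
\]
Each $u\in\mathcal{T}$ has mean zero. When all $X_i$ lie in $\X_n$, it follows that $|Z(u)-\widetilde Z(u)|\le\{n\Pr(X_1\notin\X_n)\}^{1/2}\to0$. Thus \eqref{eq:Tm} holds, and \eqref{eq:incr} again follows from Freedman's inequality. The width of the net is at most $C\sqrt m$ by \eqref{eq:gmwidth}, and at most $(2\log|\mathcal{N}|)^{1/2}$ in any case. With probability at least $1-e^{-t}-o(1)$, uniformly in $m$ and $p$, we therefore have
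\[
T_m^2\le C\{\min(m,\log^{d+1}n)+t\}.
\]
Let $g=\widehat p_m/p-1$. We may suppose that $\|g\|\ge n^{-2}$. Use $\log(1+y)\le y-y^2/(2+2|y|)$ and Proposition~\ref{pro:design}(3)--(4) to get
\[
0\le\sum_{i=1}^n\log\{1+g(X_i)\}\le\sqrt n\,\|g\|T_m-\frac{n\|g\|^2}{8(1+n^{1/4}\|g\|)}.
\]
For large $n$ we have $8T_mn^{-1/4}\le1/2$, and hence $\|g\|\le16T_m/\sqrt n$.
\end{proof}

\appendix
\section{Proof of the auxiliary results}
We begin with two properties of $\varrho$. Each function $\log r(\xi_j)$ is $1$-Lipschitz for $\varrho$. A ball of radius $R$ centred at $v$ therefore lies between the Euclidean balls of radii $Re^{-R}$ and $Re^R$ in the coordinates $(z_j-v_j)/r(\operatorname{Re}v_j)$. Its volume is bounded above and below in terms of $d$ and $R$ alone. In particular, the number of $\delta$-separated points in it is bounded in terms of $d$, $R$ and $\delta$.

Next, for every set $E\subset\CC^d$ there is a smooth function $\chi_E:\CC^d\to[0,1]$ such that
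\begin{equation}\label{eq:cutoff}
\begin{gathered}
\chi_E=1\text{ on }E,\qquad\operatorname{supp}\chi_E\subset E^+,\\
\Big|\frac{\partial\chi_E}{\partial\bar z_j}\Big|\le\frac C{r(\xi_j)},\qquad
\Big|\frac{\partial^2\chi_E}{\partial z_j\partial\bar z_l}\Big|\le\frac C{r(\xi_j)r(\xi_l)},
\end{gathered}
\end{equation}
with $C$ independent of $E$. To construct it, fix a smooth function $b:\CC^d\to[0,1]$ that equals one on $\{|u|\le1/8\}$ and vanishes on $\{|u|\ge1/4\}$. Let $b_v$ be this function in the above coordinates at $v$. It equals one within $\varrho$-distance $1/10$ of $v$ and vanishes beyond distance $1/3$. Put $\chi_E=1-\prod_v(1-b_v)$, where $v$ runs over a maximal $1/10$-separated subset of $E$. Near any point, only a bounded number of factors differ from one.

\begin{proof}[Proof of Proposition~\ref{pro:animal}]
Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the span of $e_{\beta_1},\dots,e_{\beta_k}$. Define
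\[
\rho(z)=e^{-\Lambda(z)}\|\Pi e_z\|_{L^2(\nu)}^2,\qquad
\psi_0(z)=\log\|(I-\Pi)e_z\|_{L^2(\nu)}^2=\Lambda(z)+\log\{1-\rho(z)\}.
\]
The function $\rho$ is the complement of a partial density function in the sense of \citet{rosssinger2017}. The function $\psi_0$ is the logarithm of the squared norm of a holomorphic map into a Hilbert space, so it is plurisubharmonic. It satisfies $\psi_0\le\Lambda$. It also satisfies (2), because $\|(I-\Pi)e_z\|_{L^2(\nu)}\le\|e_z-e_{\beta_j}\|_{L^2(\nu)}$.

By \eqref{eq:facts} and \eqref{eq:cutoff}, we can fix $\varepsilon_0\in(0,1/3]$ such that $\Lambda-3\varepsilon_0\chi_E$ is plurisubharmonic for every $E$. Put
\[
\Omega=\{\rho\ge\varepsilon_0\}\cup\{|z|\le B+1\}.
\]

\emph{Step 1: $\Omega$ is covered by $Ck$ unit balls.} For a unit vector $v\in L^2(\nu)$, Plancherel's theorem in $\eta$ and \eqref{eq:facts} give
\[
\int|\langle e_z,v\rangle|^2e^{-\Lambda}J\,dz=(2\pi)^d\int|v(x)|^2\nu(x)^2\int e^{2\xi'x-\Lambda}J\,d\xi\,dx\le C.
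\]
Summing over an orthonormal basis of the range of $\Pi$, we get $\int\rho J\,dz\le Ck$.

Along a smooth path $z(t)$, the unit vector $e_ze^{-\Lambda/2}$ can be multiplied by a phase so that its derivative is the vector itself times $\sum_j\dot z_j(x_j-\bar x_j)$. Here $\bar x$ is the mean of the tilted density. The squared norm of this derivative is $\sum_j\Lambda_j|\dot z_j|^2$. Hence $\sqrt\rho$ is $C$-Lipschitz for $\varrho$. Around each point of $\{\rho\ge\varepsilon_0\}$ we thus have $\rho\ge\varepsilon_0/4$ on a ball of fixed radius less than $1/2$. It follows that a $1$-separated subset of $\{\rho\ge\varepsilon_0\}$ has at most $Ck$ points. The set $\{|z|\le B+1\}$ needs only a bounded number of further balls.

\emph{Step 2: removal of the detached parts of $\Omega$.} Let $S_0$ be the set of points that can be joined to $0$ by a finite chain in $\Omega$ with steps of $\varrho$-length less than one. It contains $\{|z|\le B+1\}$, and hence every $\beta_j$. No point of $S_0^+\setminus S_0$ belongs to $\Omega$, so
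\begin{equation}\label{eq:collar}
\psi_0\ge\Lambda+\log(1-\varepsilon_0)\ge\Lambda-2\varepsilon_0\quad\text{on }S_0^+\setminus S_0.
\end{equation}
Define
\[
\psi=\begin{cases}\psi_0&\text{on }S_0^+,\\ \max\{\psi_0,\ \Lambda-3\varepsilon_0\chi_{S_0^+}\}&\text{on }\{z:\varrho(z,S_0)>0\}.\end{cases}
\]
These two open sets cover $\CC^d$. On their intersection $\chi_{S_0^+}=1$, and the two definitions agree by \eqref{eq:collar}. Hence $\psi$ is plurisubharmonic. It satisfies (1) by construction and \eqref{eq:collar}. It satisfies (2) because it equals $\psi_0$ near each $\beta_j$.

\emph{Step 3: counting.} Fix, independently of the exponents, a maximal $1$-separated set $\mathcal{V}\subset\CC^d$ containing $0$. Join two of its points when their distance is less than three. The resulting graph has degree at most a constant $\Delta$. Let $\mathcal{A}=\mathcal{V}\cap S_0^+$. By Step 1, $|\mathcal{A}|\le Ck$. Every point of $S_0$ lies at distance less than one from a point of $\mathcal{A}$, and conversely. The chains that define $S_0$ therefore show that $\mathcal{A}$ is connected in the graph.

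The set $S=\{z:\varrho(z,\mathcal{A})<2\}$ contains $S_0^+$ and has volume at most $Ck$. A connected set with at most $N$ vertices that contains $0$ is the range of a walk from $0$ with $2N$ steps, pauses being allowed: traverse a spanning tree. There are at most $(\Delta+1)^{2N}$ such walks. So there are at most $e^{Ck}$ possibilities for $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rep}]
Let $\psi$ and $S_0$ be given by Proposition~\ref{pro:animal}, and put
\[
\Phi=\varphi+d\,(\psi-\Lambda)=\Lambda+\big[d\,\psi+\varphi-(d+1)\Lambda\big],
\]
where $d$ is the dimension. The bracket is plurisubharmonic. Moreover, $\Phi\le\varphi$ everywhere, $\Phi\ge\varphi-d$ outside $S_0$, and $e^{-\Phi}\ge c'|z-\beta_j|^{-2d}$ near each $\beta_j$, for some $c'>0$.

Let $F$ be any entire function, and let $\chi=\chi_{S_0}$. The form $v=F\,\bar\partial\chi$ is $\bar\partial$-closed and supported in $S$. It vanishes on $S_0$, where $\chi$ attains its maximum. Theorem~\ref{thm:hormander}, \eqref{eq:facts} and \eqref{eq:cutoff} give a solution of $\bar\partial u=v$ with
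\[
\int|u|^2e^{-\varphi}dz\le\int|u|^2e^{-\Phi}dz\le C\int_S|F|^2e^{-\varphi}dz.
\]
The function $\widetilde F=\chi F-u$ is entire, so $u$ is continuous. Since $|z-\beta_j|^{-2d}$ is not locally integrable in $\CC^d$, we must have $u(\beta_j)=0$. Hence
\[
\widetilde F(\beta_j)=F(\beta_j)\ \text{ for all }j,\qquad\int|\widetilde F|^2e^{-\varphi}dz\le C\int_S|F|^2e^{-\varphi}dz.
\]

By the mean value inequality, $\int|\widetilde F(\xi+i\eta)|^2d\eta$ is locally bounded in $\xi$. The Paley--Wiener theorem for tubes \citep[Chapter III, Theorem 2.3]{steinweiss1971} then gives a function $h$, with $he_\xi\in L^2(\R^d)$ for all real $\xi$, such that $\widetilde F(z)=\int he_z\,dx$. By Plancherel's theorem, $\int|\widetilde F|^2e^{-\varphi}dz=\int|h|^2/w_\varphi\,dx$. Therefore
\[
\Big|\sum_jc_jF(\beta_j)\Big|^2=\Big|\int hP\,dx\Big|^2\le C\|P\|_{w_\varphi}^2\int_S|F|^2e^{-\varphi}dz.
\]
By the Riesz representation theorem, there is $\zeta\in L^2(S)$ with $\int_S|\zeta|^2dz\le C\|P\|_{w_\varphi}^2$ such that
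\[
\sum_jc_jF(\beta_j)=\int_S\zeta Fe^{-\varphi/2}dz\quad\text{for all entire }F.
\]
Take $F(z)=e_z(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:design}]
Let $h=N/D$. By Cauchy's estimates, the homogeneous term of degree $j\ge1$ in the Taylor series of $N$ is bounded by $B(eB|x|/j)^j$. For any fixed weight dominated by a Gaussian, it follows that
\begin{equation}\label{eq:taylor}
N\text{ is within $L^2$ distance }C^{j+1}j^{-j/2}\text{ of a polynomial of degree less than }j.
\end{equation}
The same is true of $D$.

(1) Since $D\le e^{B|x|}$, we have $\|N\|_{w_1}\le C\|h\|$, where $w_1$ is a sufficiently narrow Gaussian weight in case (G), and $w_1=w$ in case (T). Write $N=\sum_jN_j$, where $N_j$ has degree at most $j$ and is orthogonal in $L^2(w_1)$ to all polynomials of lower degree. By \eqref{eq:taylor}, with the convention $0^0=1$,
\[
\|N_j\|_{w_1}\le\min\{C\|h\|,\ C^{j+1}j^{-j/2}\}\le C^{j+1}j^{-\varepsilon j/2}\|h\|^{1-\varepsilon}.
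\]
Every polynomial $R$ of degree at most $j$ satisfies
\[
|R(x)|+|\nabla R(x)|\le C_\varepsilon^{j+1}\|R\|_{w_1}e^{\varepsilon|x|^2/2},\qquad x\in\X.
\]
In case (T) this follows by expanding $R$ in the Legendre polynomials of $[-1/2,1/2]^d$. In case (G), rescale so that $w_1=\phi$, and use Mehler's formula for the orthonormal Hermite polynomials,
\[
\sum_\gamma t^{|\gamma|}H_\gamma(x)^2=(1-t^2)^{-d/2}\exp\{t|x|^2/(1+t)\},
\]
with $t$ small, together with $\|\nabla R\|_\phi\le\sqrt j\,\|R\|_\phi$. The series $\sum_jC^jj^{-\varepsilon j/2}$ converges for every $C$. Summing over $j$, and using $1/D\le e^{B|x|}$ and $|\nabla D|\le BD$, we obtain (1).

(2) For two members $N/D$ and $N^*/D^*$ of the class,
\[
|N/D-N^*/D^*|\le Be^{3B|x|}\big(|N-N^*|+|D-D^*|\big).
\]
Apply \eqref{eq:taylor} with the measure $e^{6B|x|}\omega\,d\mu$. The numerators and denominators then lie within $c\delta$ of a bounded subset of the polynomials of degree $C\log(1/\delta)$. That space has dimension at most $C\log^d(1/\delta)$, and the volume bound for coverings gives (2).

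(3) Apply (1) with a sufficiently small exponent in place of $\varepsilon$. For large $n$, this gives
\begin{equation}\label{eq:lip}
|h|+|\nabla h|\le n^\varepsilon\max(\|h\|,n^{-3})
\end{equation}
at all points of $\X$ within Euclidean distance one of $\X_n$.

(4) Let $\|h\|\ge n^{-3}$. In case (T) put $\ell=\omega$. In case (G) put $\ell(x)=(1-\operatorname{dist}(x,\X_n))_+$. With probability tending to one, $\|h\|_n^2=n^{-1}\sum_i(\ell h^2)(X_i)$ for all $h$. By \eqref{eq:lip} with $\varepsilon=\kappa/3$, the function $\ell h^2$ has supremum and Lipschitz constant at most $Cn^{2\kappa/3}\|h\|^2$. Hence \eqref{eq:bl} gives
\[
\|h\|_n^2=\int\ell h^2\,d\mu+o_P(1)\|h\|^2,
\]
uniformly in $h$. This completes the proof in case (T). In case (G), part (1) with a small enough $\varepsilon$ gives
\[
\int(1-\ell)h^2\,d\mu\le C_\varepsilon n^{6\varepsilon}\|h\|^2\int_{|x|^2>K\log n}e^{2\varepsilon|x|^2}d\mu=o(1)\|h\|^2.\qedhere
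\]
\end{proof}

\end{document}
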